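# The cubic cost of optimization on the orthogonal manifold, with or without retraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much linear algebra is needed to minimize a smooth function over $p\times p$ orthogonal matrices. The landing algorithm of Ablin and Peyré replaces retractions with three matrix products. An iteration still takes order $p^3$ operations, against $p^2$ for an unconstrained gradient step, and recent methods make it cheaper with sketches or low-rank rotations. We prove that, in the worst case, any saving in rank is lost in the number of iterations. We give an algorithm gradients, linear combinations, transposes and side computations for free, and charge only for the rank of any other matrix that enters its iterates. In high dimension, every randomized algorithm, feasible or not, needs a total rank $\Omega(p\sqrt\kappa\log(1/\varepsilon))$ near a minimizer with condition number $\kappa$. It needs $\Omega(pL\Delta/\varepsilon^2)$ to descend to an $\varepsilon$-stationary point of an $L$-smooth function with initial gap $\Delta\le L$. The landing algorithm, with momentum in the first case, attains both bounds. Without the constraint, both costs are zero.

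## 1 Introduction

Let $f$ be a smooth function on $\mathbb R^{p\times p}$. We are interested in the cost of solving
$$\min_{X\in\mathcal O_p}f(X),\qquad \mathcal O_p=\{X\in\mathbb R^{p\times p}:\ XX^\top=I_p\}.\tag{1}$$
Riemannian methods stay on $\mathcal O_p$ by means of a retraction [3]. Ablin and Peyré [1] observed that no retraction is polynomial, and introduced the *landing algorithm*, which leaves the manifold and uses three matrix products per iteration. It was later shown to have the same $O(\varepsilon^{-2})$ iteration complexity as Riemannian gradient descent [2, 18].

These products take order $p^3$ operations in classical arithmetic, while an unconstrained step only adds two matrices. Several methods aim at this remaining gap. The sketched landing method [11] uses corrections of rank $O(k)$, which cost $O(p^2k)$ with dense sketches. Coordinate and random submanifold methods [19, 12] rotate a subspace of dimension $k$. One could hope that a good choice of subspaces, combined with momentum, variance reduction or many extra gradient calls, would beat the landing algorithm by a factor that grows with $p$.

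In this work, we rule this out by bounding the **total rank** of the corrections. Each step of an optimal first-order method must be paid for with a rank of order $p$, however the work is organized. A method with corrections of rank $k$ therefore needs order $p/k$ times as many iterations as the landing algorithm. For methods that mix only $k$ rows at a time, the factor becomes $p^2/(k^2\log p)$.

Classical lower bounds count gradient calls: $\sqrt\kappa\log(1/\varepsilon)$ for quadratics [16], including for randomized algorithms [8, 20], and $L\Delta/\varepsilon^2$ for stationary points [7]. They say nothing here, since gradients are free. Closer to our work are bounds that count communication rounds [5] or products with a constraint matrix [17]. We borrow their idea of splitting a hard function into two parts that must exchange information, but we also have to handle partial exchanges. Bounds for compressed communication [13] do so for a compressor chosen by the adversary and for zero-respecting algorithms. Our algorithms choose their own corrections after reading all past gradients. Finally, [15] studies rank-one tensor queries and obtains bounds that are exponential in the tensor order, under a conditioning assumption. We need no such assumption, and we obtain the exact order in both dimension and accuracy.

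Section 2 describes the cost model and the two tools of the proofs. Section 3 gives the local and global lower bounds, each followed by a matching upper bound. The main text explains the ideas, and the appendix contains the complete proofs.

**Notation.** We write $\mathrm{Skew}(M)=\frac12(M-M^\top)$. The norm $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The orthogonal projector on a subspace $K$ is $P_K$, and $P_K^\perp=\mathrm{Id}-P_K$. The letters $c,C$ denote small and large positive absolute constants, whose values may change between occurrences.

## 2 Preliminaries

### 2.1 The landing algorithm

The relative gradient of $f$ is $\psi(X)=\mathrm{Skew}(\nabla f(X)X^\top)$. On $\mathcal O_p$, the Riemannian gradient is $\psi(X)X$. The landing algorithm [1] iterates
$$X_{t+1}=X_t-\eta\big(\psi(X_t)+\lambda(X_tX_t^\top-I_p)\big)X_t.\tag{2}$$

### 2.2 Counting the rank of the corrections

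**Definition 1.** An *algorithm* maintains a linear space of *available* matrices, closed under transposition, which is initially $\mathrm{span}(I_p,X_0,X_0^\top)$. It makes finitely many moves of two kinds.

- A *query* selects an available $X$ and returns $f(X)$ and $\nabla f(X)$. The gradient becomes available.
- A *write* selects any matrix $W$ of rank one, which becomes available.

The algorithm then outputs an available matrix. Every choice is an arbitrary measurable function of a random seed and of the previous answers. The algorithm has *budget* $R$ if it never makes more than $R$ writes.

Euclidean gradient descent, its accelerated versions and L-BFGS have budget zero. Any matrix can be made available with $p$ writes. An iteration of (2), or of a retraction, penalty or trivialization method, therefore costs at most $p$. A sketched step of [11] or a step of [12] costs $O(k)$. Reusing an old correction, as in momentum or variance reduction, is free.

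In classical dense arithmetic, forming a correction of rank $k$ takes order $p^2k$ operations. A budget $R$ then corresponds to order $p^2R$ operations.

### 2.3 Geometry around the starting point

From now on $p=2m$ is large, matrices are split into four $m\times m$ blocks, and
$$X_0=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix},\qquad\text{so that}\qquad ZX_0^\top=\begin{pmatrix}Z_{12}&-Z_{11}\\Z_{22}&-Z_{21}\end{pmatrix}.\tag{3}$$
Definition 1 is invariant under orthogonal conjugation. Our results therefore hold equally for the dense starting points $OX_0O^\top$, with $O\in\mathcal O_p$.

Fix a space $E$ of traceless symmetric $m\times m$ matrices, of even dimension $d\ge p^2/8$, and let
$$a(X)=P_E(X_{11}),\qquad b(X)=P_E(X_{22}).$$
Both maps vanish at $I_p$ and $X_0$, and are unchanged by transposition. Linear combinations and transposes thus never move anything from $a$ to $b$. The constraint, however, ties them together. A matrix $Z$ is tangent at $X_0$ when $ZX_0^\top$ is skew-symmetric, and (3) then gives $a(Z)=b(Z)$.

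Our hard functions have the form
$$f(X)=\tfrac12\|X-X_0\|^2+\phi\big(a(X),b(X)\big),\qquad\nabla f(X)=X-X_0+\mathrm{diag}(\nabla_1\phi,\nabla_2\phi).\tag{4}$$

### 2.4 Low-rank matrices point in few directions

A new correction matters only modulo the matrices that are already available. After projecting these out it may be tiny, and the algorithm can rescale it for free. We therefore need a covering bound that does not depend on conditioning.

**Proposition 1 (Few directions).** *Let $Q:\mathbb R^D\to E$ be a polynomial map of degree at most $k$, with $k\ge1$, and let $\eta\in(0,1)$. The set $\{Q(w)/\|Q(w)\|:\ Q(w)\ne0\}$ has an $\eta$-net of size at most $(2k)^{C_\eta D}$, where $C_\eta$ depends only on $\eta$.*

This follows from Warren's theorem [21] by Dudley's packing argument [9]; see [22] for related bounds. Matrices of rank at most $r$ are the image of a quadratic map in $2pr$ variables. When $r\le cp$, they have too few directions to correlate with a fresh random element of $E$.

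## 3 Lower bounds

### 3.1 Local convergence

Let $\mathcal Q(\kappa,\gamma)$ be the set of quadratic functions whose Hessian has its spectrum in $[1,\kappa]$, and such that $\|\nabla f(X_0)\|\le\gamma$. For small $\gamma$, problem (1) has a unique solution $X_*$, which is close to $X_0$. We set $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

**Proposition 2 (Local lower bound).** *Let $\kappa\ge C$, $0<\varepsilon\le\frac14$ and $p\ge C\kappa^5\log^2(1/\varepsilon)$. For every $\gamma>0$ and every algorithm with budget*
$$R\le c\,p\sqrt\kappa\,\log(1/\varepsilon),$$
*there is $f\in\mathcal Q(\kappa,\gamma)$, with a unique minimizer $X_*$ on $\mathcal O_p$, such that the output $X$ satisfies $\|X-X_*\|>\varepsilon\|X_0-X_*\|$ with probability at least $\frac34$.*

*Sketch of proof.* We couple $a(X)$ and $b(X)$ through a random unitary map $U$ of $E$. The Hessian has only two eigenvalues, so repeated gradient calls are useless. On the tangent space, the problem becomes a linear system $(\mathrm{Id}-qU)z=\xi$.

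Let $y$ be the component of $z$ outside a subspace that contains everything the algorithm can build. Only a fraction $O(1/\sqrt\kappa)$ of $\|y\|^2$ lies in directions that the algorithm has seen. Writing some of these directions reveals new ones, but Proposition 1 shows that this feedback is a contraction within any group of $cp$ writes. Each group thus removes a fraction $O(1/\sqrt\kappa)$ of $\|y\|^2$. ∎

**Acceleration with momentum.** The bound is attained by a variant of the momentum method of [1]. Let $\mu_t,\eta_t$ be the momentum and step-size coefficients of the Chebyshev iteration for $[1,\kappa]$ [10]. Starting from $A_{-1}=0$, iterate
$$A_t=\mu_tA_{t-1}+\eta_t\psi(X_t),\qquad X_{t+1}=X_t-A_tX_t-\tfrac12(X_tX_t^\top-I_p)X_t.\tag{5}$$

**Proposition 3 (Local optimality of landing).** *Fix $t,\kappa,p$. As $\gamma\to0$, uniformly over $\mathcal Q(\kappa,\gamma)$, the iterates (5) satisfy $\|X_t-X_*\|\le(2q^t+O(\gamma))\|X_0-X_*\|$.*

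Since $q\le\exp(-2/\sqrt\kappa)$, a budget $p\lceil\frac12\sqrt\kappa\log(4/\varepsilon)\rceil$ suffices for small $\gamma$.

### 3.2 Global convergence

Let $\mathcal F(L,\Delta)$ be the set of functions with $L$-Lipschitz gradient on $\mathbb R^{p\times p}$ such that $f(X_0)-\inf_{\mathbb R^{p\times p}}f\le\Delta$. We call $X$ an *$\varepsilon$-solution* if
$$X\in\mathcal O_p,\qquad f(X)\le f(X_0),\qquad\|\psi(X)\|\le\varepsilon.$$
The second condition discards stationary points that are worse than the starting point. The first concerns only the output, so it costs an infeasible method at most $p$ extra writes.

**Proposition 4 (Global lower bound).** *Let $\Delta\le L$, $N=L\Delta/\varepsilon^2\ge C$ and $p\ge CN^3$. For every algorithm with budget*
$$R\le c\,p\,\frac{L\Delta}{\varepsilon^2},$$
*there is $f\in\mathcal F(L,\Delta)$ for which the output is an $\varepsilon$-solution with probability at most $\frac14$.*

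*Sketch of proof.* As in [7], we hide a chain of random directions $e_1,\dots,e_T$, with $T$ of order $N$. The usual chain does not suffice. It reveals $e_{j+1}$ once a query has a large inner product with $e_j$, which a rescaled approximation of $e_j$ of low rank can achieve.

We instead place a small local minimum at each point $e_1+\dots+e_j$, and remove it with a term that points towards $e_{j+1}$. This term is multiplied by a gate, which opens only when $b(X)$ is close to that point in norm. Smooth gates are used for a different purpose in [4]. The new direction is delivered in the block $a$, and copying it to the block $b$ takes $cp$ writes. On $\mathcal O_p$ the two blocks nearly agree, so the gate is open at every $\varepsilon$-solution. This forces such a solution to lie at the end of the chain. ∎

The matching rate is known in other forms [2, 18]. We prove it for our class with the merit function of [18], to show that no constant depends on $p$.

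**Proposition 5 (Global optimality of landing).** *Let $f\in\mathcal F(L,\Delta)$, with $\Delta\le L$ and $N=L\Delta/\varepsilon^2\ge1$. Run (2) with $\eta=1/(20L)$ and $\lambda=10L$. The projection on $\mathcal O_p$ of one of the first $\lceil160N\rceil$ iterates is an $\varepsilon$-solution.*

The optimal budget is therefore $\Theta(pL\Delta/\varepsilon^2)$, and the original landing algorithm attains it.

### 3.3 Can sparse updates do better?

Some corrections of rank $k$ take fewer than $p^2k$ operations. A *$k$-row method* iterates $X_{t+1}=Q_tX_t$, where $Q_t\in\mathcal O_p$ equals the identity outside a principal $k\times k$ block. The block and its entries may depend arbitrarily on a random seed and on the values and gradients of $f$ at $X_0,\dots,X_t$. This includes Givens coordinate descent [19], the permutation variant of [12], and their greedy versions.

**Proposition 6 (Row methods).** *Under the assumptions of Proposition 4, for every $k$-row method there is $f\in\mathcal F(L,\Delta)$ such that, with probability at least $\frac34$, no iterate $X_t$ with $t\le cNp^2/(k^2\log p)$ is an $\varepsilon$-solution.*

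The factor $p^2/k^2$ is the one that appears in the guarantee of [12]. An iteration takes order $pk^2$ operations, so the total is again $p^3N$, up to the logarithm.

**Discussion.** Removing the retraction reduces optimization on $\mathcal O_p$ to a few matrix products per step. We have shown that low-rank corrections cannot improve on these products by more than a constant factor in the worst case.

The result has limits. It concerns rank and is not a lower bound for arbitrary arithmetic circuits, so it leaves room for fast matrix multiplication and for cheap structured updates of full rank. For the sparse sketches of [11], it bounds the number of iterations but does not give a cubic operation count. We have also not optimized the polynomial conditions on $p$. Some condition is necessary, because $p^2$ writes make every matrix available.

## References

[1] P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.

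[2] P. Ablin, S. Vary, B. Gao, and P.-A. Absil. Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints. *JMLR*, 25(389), 2024.

[3] P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[5] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[6] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[7] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[8] M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

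[9] R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.

[10] G. Golub and R. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.*, 1961.

[11] F. Goyens, S. Mataigne, and P.-A. Absil. The sketched landing method for large-scale optimization under orthogonality constraints. arXiv:2605.31505, 2026.

[12] A. Han, P.-L. Poirion, and A. Takeda. Efficient optimization with orthogonality constraint: a randomized Riemannian submanifold method. *ICML*, 2025.

[13] X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

[14] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[15] R. Meyer, W. Swartworth, and D. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029, 2025.

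[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] A. Salim, L. Condat, D. Kovalev, and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.

[18] S. Schechtman, D. Tiapkin, M. Muehlebach, and É. Moulines. Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold. *COLT*, 2023.

[19] U. Shalit and G. Chechik. Coordinate-descent for learning orthogonal matrices through Givens rotations. *ICML*, 2014.

[20] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[21] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[22] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.

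## A Proofs

We use three classical facts.

- **(W)** [21, Theorem 3]. If $s\ge D$, then $s$ real polynomials of degree at most $k$ in $D$ variables realize at most $(4\mathrm eks/D)^D$ sign patterns in $\{\pm1\}^s$.
- **(S)** [6, Lemma 2.2]. If $e$ is uniform on the unit sphere of $\mathbb R^n$ and $\|x\|\le1$, then $\mathbb P(|\langle e,x\rangle|\ge t)\le2\exp(-nt^2/2)$.
- **(U)** [14, Theorem 5.17]. If $V$ is a Haar unitary matrix of size $n\ge3$, and $\Phi$ is real-valued and $\ell$-Lipschitz for the Frobenius norm, then $\mathbb P(|\Phi(V)-\mathbb E\Phi(V)|\ge t)\le2\exp(-cnt^2/\ell^2)$. In particular, $\mathrm{Var}\,\Phi(V)\le C\ell^2/n$.

In each lower bound, $f$ is random and independent of the seed. A fixed hard function is then obtained by averaging.

### A.1 Proof of Proposition 1

Take $M\ge2$ points of the set, at mutual distances at least $\eta$. A standard Gaussian linear form gives opposite signs to two of them with probability at least $\eta/\pi$. Draw $s=D+\lceil2\pi\eta^{-1}\log M\rceil$ independent forms $g_i$. Almost surely none vanishes at any of the points. They separate all pairs with positive probability, because $\binom M2\exp(-s\eta/\pi)<1$.

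The polynomials $g_i\circ Q$ then realize at least $M$ sign patterns. With $x=(\log M)/D$, fact (W) gives
$$x\le\log\big(4\mathrm ek(2+2\pi x/\eta)\big),$$
hence $x\le C_\eta\log(2k)$. A maximal $\eta$-separated subset is an $\eta$-net. ∎

### A.2 Proof of Proposition 2

**The function.** Identify $E$ isometrically with $\mathbb C^n$, where $n=d/2$. In this proof $\langle\cdot,\cdot\rangle$ is the Hermitian product. Let $U$ be a Haar unitary map of $E$ and $\xi$ a fixed unit vector. With $\beta=(\kappa-1)/(2q)$ and $h>0$, define $f$ by (4) and
$$\phi(u,v)=\frac{\kappa-1}4\|u-Uv\|^2-h\beta\,\mathrm{Re}\langle\xi,u-qUv\rangle.$$
The Hessian of $f$ is $\mathrm{Id}+(\kappa-1)\Pi$, where $\Pi$ is the orthogonal projector on $\{\mathrm{diag}(x,-U^*x):x\in E\}$. Also $\|\nabla f(X_0)\|\le2\beta h$, so $f\in\mathcal Q(\kappa,\gamma)$ for small $h$.

A tangent matrix $Z$ at $X_0$ has $a(Z)=b(Z)=x$ for some $x\in E$. Given $x$, the smallest such matrix is $\mathrm{diag}(x,x)$. Since $\beta(1+q^2)=\kappa+1$,
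$$f\big(X_0+\mathrm{diag}(x,x)\big)=\frac\beta2\|(\mathrm{Id}-qU)x-h\xi\|^2-\frac{\beta h^2}2.$$
For $h=0$, the point $X_0$ is the unique minimizer of $f$. It is nondegenerate, and the Euclidean gradient vanishes there. By compactness and the implicit function theorem, the minimizer on $\mathcal O_p$ is unique for small $h$, and
$$X_*=X_0+h\,\mathrm{diag}(z,z)+O(h^2),\qquad z=(\mathrm{Id}-qU)^{-1}\xi,\tag{6}$$
uniformly in $U$. Note that $\|z\|\ge\frac12$.

**What the algorithm knows.** At any time, let $H$ be the complex span of $\xi$ and of the vectors $a(W),b(W)$ for all past writes $W$. We have $U(H+U^*H)=H+UH$, and
$$\nabla_1\phi=\tfrac{\kappa-1}2(u-Uv)-h\beta\xi,\qquad\nabla_2\phi=\tfrac{\kappa-1}2(v-U^*u)+h\beta qU^*\xi.$$
By induction on the moves, every available $X$ satisfies
$$a(X)\in H+UH,\qquad b(X)\in H+U^*H.\tag{7}$$
Moreover, the answers to all queries are determined by the restrictions of $U$ and $U^*$ to $H$. We may thus reveal these restrictions at the start and after each write, and ignore the queries.

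Let $r=\lfloor c_1p\rfloor$, where $c_1$ is a small constant fixed below, and let $J=\lfloor\sqrt\kappa\log(1/\varepsilon)/840\rfloor\ge1$. Adding useless writes if needed, assume that there are exactly $Jr$ writes, and split them into $J$ consecutive groups of size $r$. Let $H_j$ be the complex span of $\xi$ and of the vectors $a(W),b(W)$ of group $j$. Define
$$K_0=\{0\},\qquad K_j=K_{j-1}+H_j+U^*H_j,$$
$$F_j=\mathbb C\xi+K_j+UK_j,\qquad y_j=P_{K_j}^\perp z.$$
Then $\dim F_j\le CpJ\le n/2$.

Let $\mathcal G_j$ consist of the seed and of the restrictions of $U,U^*$ to $H_1+\dots+H_j$. It determines $K_j$, $F_j$ and $UP_{K_j}$. Each revealed product $Ux$ or $U^*x$ involves a vector $x$ determined by earlier information. Invariance of the Haar measure, applied to one product at a time, therefore shows the following. *Given $\mathcal G_j$, the map $V=UP_{K_j}^\perp$ is a uniformly distributed unitary map from $K_j^\perp$ onto $(UK_j)^\perp$, extended by zero.* In particular (U) applies to $V$, and $\zeta V$ has the same conditional law as $V$ whenever $|\zeta|=1$.

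Set $\delta=\sqrt{1-q^2}$. We show that, with probability at least $\frac34$,
$$\|P_{F_j}Uy_j\|\le\delta\|y_j\|\qquad\text{for }0\le j\le J,\tag{8}$$
$$\mathrm{Re}\langle x,Ux\rangle\le\tfrac23\|x\|^2\qquad\text{for }0\le j<J\text{ and }x\in K_{j+1}\cap K_j^\perp.\tag{9}$$

**Proof of (8).** Condition on $\mathcal G_j$ and drop the index $j$. Let $\tau=1/(1-q)\le\sqrt\kappa$ and $U_0=UP_K$. The vectors $\tilde z=(\mathrm{Id}-qU_0)^{-1}\xi$ and $\tilde y=P_K^\perp\tilde z$ are fixed by the conditioning. The resolvent identities read
$$\tilde z=z-q(\mathrm{Id}-qU_0)^{-1}Vy,\qquad z=\tilde z+q(\mathrm{Id}-qU)^{-1}V\tilde y.$$
The first gives $\|\tilde y\|\le(1+q\tau)\|y\|=\tau\|y\|$. The second gives
$$Uy=Vz=\Psi(V),\qquad\Psi(V):=V\tilde y+qV(\mathrm{Id}-qU_0-qV)^{-1}V\tilde y.$$
The map $\Psi$ is Lipschitz with constant $(1+q\tau)^2\|\tilde y\|=\tau^2\|\tilde y\|$.

We have $\|U_0+\zeta V\|_{\rm op}\le1$ for $|\zeta|\le1$. Hence $\zeta\mapsto\Psi(\zeta V)$ is holomorphic near the closed unit disc, and it vanishes at $0$. Averaging over $|\zeta|=1$ gives $\mathbb E\Psi(V)=0$. Applying (U) to each real coordinate of $P_F\Psi$, we get
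$$\mathbb E\|P_FUy\|^2\le C\,\frac{\dim F}n\,\tau^4\|\tilde y\|^2.$$
If (8) fails, then $\|P_FUy\|>\delta\|\tilde y\|/\tau$. Since $\delta^2\ge1/\tau$, Markov's inequality bounds the probability of this event by $CJ\tau^7/p$. The sum over $j$ is at most $CJ^2\kappa^{7/2}/p\le\frac18$.

**Proof of (9).** Condition again on $\mathcal G_j$, and write $K=K_j$. Whatever the next $r$ writes are, $H_{j+1}$ is contained in the fixed set
$$\mathcal C=\{\zeta\xi+a(M_1)+\mathrm i\,a(M_2)+b(M_3)+\mathrm i\,b(M_4):\ \zeta\in\mathbb C,\ \mathrm{rank}\,M_l\le r\}.$$
This is the image of a quadratic map in $8pr+2$ real variables. Let $\Sigma$ be the set of normalized nonzero vectors of $P_K^\perp\mathcal C\cup P_{UK}^\perp\mathcal C$. By Proposition 1, it has a $\frac1{39}$-net of size at most $\exp(Cpr)$.

For unit vectors $s,t$, the functions $\mathrm{Re}\langle s,Vt\rangle$ and $\mathrm{Re}\langle s,V^2t\rangle$ are $2$-Lipschitz in $V$. They have mean zero, by invariance under $V\mapsto\zeta V$. If $c_1$ is small enough, (U) and a union bound show that their absolute values are at most $\frac1{39}$ on all pairs of the net, except with probability $\exp(-cp^2)$. They are then at most $\frac1{13}$ on $\Sigma\times\Sigma$.

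Any $x\in K_{j+1}\cap K^\perp$ equals $P_K^\perp(u+U^*v)$ for some $u,v\in H_{j+1}$. With $s=P_K^\perp u$ and $t=P_{UK}^\perp v$, we have $x=s+V^*t$ and $Ux=Vs+t$. Let $M=\|s\|^2+\|t\|^2$. Then
$$\|x\|^2=M+2\,\mathrm{Re}\langle t,Vs\rangle\ge\tfrac{12}{13}M,$$
$$\mathrm{Re}\langle x,Ux\rangle=\mathrm{Re}\big(\langle s,t\rangle+\langle s,Vs\rangle+\langle t,Vt\rangle+\langle t,V^2s\rangle\big)\le\big(\tfrac12+\tfrac1{13}+\tfrac1{26}\big)M=\tfrac8{13}M.$$
This gives (9) for all $j$, except with probability $J\exp(-cp^2)\le\frac18$.

**Progress in one group.** Assume (8) and (9), and write $y=y_j$, $y'=y_{j+1}$. The vector
$$w=y-qUy=\xi-(\mathrm{Id}-qU)P_{K_j}z$$
belongs to $F_j$. By (8),
$$\|y\|^2=\|w+qUy\|^2\ge\|w\|^2+q^2\|y\|^2-2\delta\|w\|\|y\|,$$
so that $\|w\|\le(1+\sqrt2)\delta\|y\|$.

The vector $x=y-y'$ lies in $K_{j+1}\cap K_j^\perp\subset F_{j+1}$, and it is orthogonal to $y'$. Using (9), and (8) at index $j+1$,
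$$\|x\|^2=\mathrm{Re}\langle x,y\rangle=\mathrm{Re}\langle x,\,w+qUx+qUy'\rangle\le\|x\|\|w\|+\tfrac23\|x\|^2+\delta\|x\|\|y\|.$$
Hence $\|x\|\le3(2+\sqrt2)\delta\|y\|$. Since $\delta^2\le4/\sqrt\kappa$, we obtain, for $\sqrt\kappa\ge840$,
$$\|y'\|^2=\|y\|^2-\|x\|^2\ge\Big(1-\frac{420}{\sqrt\kappa}\Big)\|y\|^2\ge\exp\Big(-\frac{840}{\sqrt\kappa}\Big)\|y\|^2.$$

**Conclusion.** As $y_0=z$, it follows that $\|y_J\|^2\ge\varepsilon\|z\|^2$. By (7), the output satisfies $b(X)\in K_J$. Then (6) gives
$$\|X-X_*\|\ge h\sqrt\varepsilon\,\|z\|-O(h^2),\qquad\|X_0-X_*\|=\sqrt2\,h\|z\|+O(h^2).$$
Since $\sqrt{\varepsilon/2}>\varepsilon$, the algorithm fails when $h$ is small enough. Finally, $Jr\ge cp\sqrt\kappa\log(1/\varepsilon)$. ∎

### A.3 Proof of Proposition 3

Strong convexity and $f(X_*)\le f(X_0)$ give $\|X_0-X_*\|\le2\gamma$, hence $\|\nabla f(X_*)\|=O(\gamma)$. Both matrices are orthogonal, so $X_0=X_*+B_0X_*+O(\|B_0\|^2)$ with $B_0$ skew-symmetric.

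We expand (5) around its fixed point $(X,A)=(X_*,0)$. The last term of (5) vanishes at first order in tangent directions. Thus $X_t=X_*+B_tX_*+O(\|B_0\|^2)$, where $B_{-1}=B_0$ and
$$B_{t+1}=B_t+\mu_t(B_t-B_{t-1})-\eta_t\mathcal H(B_t),$$
$$\mathcal H(B)=\mathrm{Skew}\big(\nabla^2f[BX_*]X_*^\top-\nabla f(X_*)X_*^\top B\big).$$
This is the Chebyshev iteration. Hence $B_t=\pi_t(\mathcal H)B_0$ for a polynomial $\pi_t$ with $|\pi_t|\le2q^t$ on $[1,\kappa]$. The first term of $\mathcal H$ is a symmetric operator with spectrum in $[1,\kappa]$, and the second is $O(\gamma)$. Therefore $\|\pi_t(\mathcal H)\|_{\rm op}\le2q^t+O(\gamma)$. ∎

### A.4 Proof of Proposition 4

**The function.** Let $\theta=10^{-4}$. Fix three $C^\infty$ functions of one variable such that:

- $\sigma=0$ on $(-\infty,\theta]$, $\sigma'=1$ on $[2\theta,\infty)$, and $0\le\sigma''\le2/\theta$;
- $\omega(0)=0$, $0\le\omega'\le3\theta$, $\omega'=3\theta$ on $[-\theta,2\theta]$, and $\omega'=0$ outside $[-2\theta,3\theta]$, so that $|\omega|\le9\theta^2$;
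- $0\le\chi\le1$, $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$.

Let $T\ge2$ with $p\ge CT^3$, and let $h>0$ satisfy $h\sqrt T\le\theta^2/45$. Draw a uniformly random orthonormal family $e_1,\dots,e_T$ in the real space $E$. Set $e_{T+1}=0$, and write $u_i=\langle e_i,u\rangle$ for $u\in E$. Define
$$\rho(v)=v-\sum_{i=1}^T\sigma'(v_i)e_i,\qquad\nu(v)=\min\{i:\ v_i<\tfrac12\},$$
$$g(u,v)=\chi\Big(\frac{\|u\|}{6\sqrt T}\Big)\sum_{i=1}^T\sigma(u_i)+\chi\big(8\|\rho(v)\|\big)\,\omega\big(u_{\nu(v)}\big),$$
$$f(X)=\tfrac12\|X-X_0\|^2-2h^2g(u,v),\qquad\text{where }u=a(X)/h,\ \ v=b(X)/h.$$
We call $\chi(8\|\rho(v)\|)$ the *gate*. The map $\rho$ is $(2/\theta)$-Lipschitz.

The gradient of $f$ is $L_0$-Lipschitz for an absolute constant $L_0$. Indeed, the first cutoff in $g$ has gradient $O(T^{-1/2})$ and Hessian $O(1/T)$. On its support, the sum is $O(T)$, with gradient $O(\sqrt T)$ and Hessian $O(1)$. The gate has bounded first and second derivatives, because $\rho$ does, and it vanishes when $\|\rho(v)\|\ge\frac14$. Finally, $\nu$ is locally constant on $\{\|\rho(v)\|<\frac12\}$, since $v_i=\frac12$ implies $\langle e_i,\rho(v)\rangle=-\frac12$.

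Write $Z=X-X_0$. We have $f(X_0)=0$ and $f(X)\ge\frac12\|Z\|^2-2h\sqrt T\|Z\|-h^2$. Consequently,
$$\inf f\ge-3h^2T,\qquad\text{and}\qquad f(X)\le0\ \Longrightarrow\ \|Z\|\le5h\sqrt T.\tag{10}$$

We also assume that $\|e_i\|_{\rm op}\le1/T$ for all $i$. The operator norm of $e_i$ is at most twice the maximum of $|x^\top e_ix|$ over a $\frac14$-net of the unit sphere of $\mathbb R^m$, of size at most $9^m$. By (S), the assumption fails with probability at most $2T9^m\exp(-d/(8T^2))\le\frac1{12}$.

**Solutions lie at the end of the chain.** We claim that every $\theta^2h$-solution $X$ satisfies
$$\|v\|\le5\sqrt T\qquad\text{and}\qquad v_T\ge\tfrac12.\tag{11}$$
By (10), $\|u\|,\|v\|\le5\sqrt T$, so the first cutoff equals $1$ near $u$. Hence
$$\nabla_1g=\sum_i\sigma'(u_i)e_i+s_1,\qquad\nabla_2g=s_2,$$
where $s_1,s_2$ are the partial gradients of the gated term. They satisfy $\|s_1\|\le3\theta$ and $\|s_2\|\le9\theta^2\cdot16\cdot2/\theta=288\theta$. The matrix $G=\mathrm{diag}(\nabla_1g,\nabla_2g)$ thus has $\|G\|_{\rm op}\le2$.

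Since $X$ and $X_0$ are orthogonal, $\mathrm{Skew}(ZX^\top)=ZX_0^\top+\frac12ZZ^\top$. Therefore
$$\psi(X)=ZX_0^\top+\tfrac12ZZ^\top-2h\,\mathrm{Skew}(GX^\top).$$
As $\|Z\|_{\rm op}\le1$, this gives $\frac12\|Z\|_{\rm op}\le\theta^2h+4h$, so $\|Z\|_{\rm op}\le10h$. Substituting $X=X_0+Z$ in the last term, we get
$$\|ZX_0^\top-2h\,\mathrm{Skew}(GX_0^\top)\|\le\theta^2h+(5h+4h)\|Z\|\le2\theta^2h.$$
Let $w=\nabla_1g+\nabla_2g$. By (3), the off-diagonal blocks of the matrix on the left are $hw-Z_{11}$ and $Z_{22}-hw$. Projecting them on $E$ gives
$$\|u-w\|\le2\theta^2,\qquad\|v-w\|\le2\theta^2.\tag{12}$$

Now $u-w=\rho(u)-s_1-s_2$, so
$$\|\rho(v)\|\le\|\rho(u)\|+\tfrac2\theta\|u-v\|\le2\theta^2+291\theta+8\theta<\tfrac18.$$
The gate therefore equals $1$ near $v$. Thus $s_2=0$ and $s_1=\omega'(u_i)e_i$, where $i=\nu(v)$. Suppose that $i\le T$. Then $u_i\le\frac34$, and
$$\langle e_i,u-w\rangle=u_i-\sigma'(u_i)-\omega'(u_i)\le-\theta,$$
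as one checks on each of the intervals $(-\infty,-\theta]$, $[-\theta,2\theta]$ and $[2\theta,\frac34]$. This contradicts (12). Hence $\nu(v)=T+1$, which proves (11).

**An idealized run.** Let $r=\lfloor c_2p\rfloor$ for a small constant $c_2$, and consider an algorithm with budget $R\le(T-1)r$. Define $f^{(j)},g^{(j)},\rho^{(j)}$ by replacing $e_i$ with $0$ for all $i>j$. We run the algorithm in phases, starting with phase $1$. In phase $j<T$, a query is a *hit* if
$$\|\rho^{(j)}(v)\|\le\tfrac14\qquad\text{and}\qquad v_j\ge\theta.$$
A hit starts phase $j+1$, in which the same query is examined again. Any other query is answered using $f^{(j)}$. The run stops when the algorithm halts or phase $T$ starts.

Let $S_j$ be the span of $e_1,\dots,e_{j-1}$ and of the vectors $a(W),b(W)$ for all writes made in phases before $j$. It depends only on the seed and on $e_1,\dots,e_{j-1}$. Given these, $e_j$ is uniform on the unit sphere of $\{e_1,\dots,e_{j-1}\}^\perp$, a space of dimension at least $d/2$.

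We always have $\nabla_1g^{(j)}\in\mathrm{span}(u,e_1,\dots,e_j)$. At a query that is not a hit, either the gate vanishes nearby or $\rho^{(j)}=\rho^{(j-1)}$ nearby. In both cases $\nabla_2g^{(j)}\in\mathrm{span}(v,e_1,\dots,e_{j-1})$. By induction, every matrix available in phase $j$ satisfies
$$u,v\in S_{j+1},\qquad v\in S_j+b\big(\text{span of the writes made so far in phase }j\big).\tag{13}$$

**Each phase is long.** Suppose that phase $j$ ends with a hit after at most $r$ writes. Let $\bar v$ be the projection of its vector $v$ on $\{e_1,\dots,e_{j-1}\}^\perp$. The definition of a hit gives $\|\bar v\|^2\le v_j^2+\frac1{16}$ and $v_j\ge\theta$, hence
$$\langle e_j,\bar v/\|\bar v\|\rangle\ge\theta.\tag{14}$$
By (13), $\bar v$ lies in the image of a quadratic map that is determined by the seed and $e_1,\dots,e_{j-1}$. This map has $2pr+\dim S_j\le3pr$ variables. Proposition 1 with $\eta=\theta/2$, together with (S), bounds the probability of (14) by
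$$2\exp\big(Cpr-d\theta^2/16\big)\le\exp(-cp^2),$$
if $c_2$ is small enough. Except with probability $T\exp(-cp^2)\le\frac1{12}$, every completed phase therefore contains more than $r$ writes, and phase $T$ never starts.

**The idealized run is the true run.** We have $\mathbb E\|P_{S_i}e_i\|^2\le4R/d\le CT/p$. By Markov's inequality, except with probability $CT^3/p\le\frac1{12}$, we have $\|P_{S_i}e_i\|\le\theta/(20\sqrt T)$ for all $i$. By (13), every matrix queried or output in phase $j$ then satisfies
$$|u_i|\le\frac{\theta\|u\|}{20\sqrt T},\qquad|v_i|\le\frac{\theta\|v\|}{20\sqrt T}\qquad\text{for all }i>j.\tag{15}$$

Consider a query answered in phase $j$. We check that $g=g^{(j)}$ near $(u,v)$.

- If $\|u\|>12\sqrt T$, both first terms vanish nearby. Otherwise $u_i<\theta$ for $i>j$, and they agree nearby.
- If $\|v\|>12\sqrt T$, both gates vanish nearby. Otherwise $\rho=\rho^{(j)}$ nearby. Since the query is not a hit, either both gates vanish nearby, or $v_j<\theta$. In the latter case the two indices $\nu$ are equal and at most $j$ nearby, so the gated terms agree.

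Thus all answers are those of $f$. By (15) with $i=T$, the output violates (11). The three exceptional events have total probability at most $\frac14$.

**Scaling.** Multiply $f$ by $L/L_0$, and choose $h=L_0\varepsilon/(\theta^2L)$ and $T=\lfloor c_3N\rfloor$. The $\varepsilon$-solutions of the new function are the $\theta^2h$-solutions of $f$. Moreover,
$$h^2T\le c_3L_0^2\theta^{-4}\Delta/L.$$
Since $\Delta\le L$, a small constant $c_3$ ensures $h\sqrt T\le\theta^2/45$. By (10), it also ensures that the new function belongs to $\mathcal F(L,\Delta)$. Finally, $N\ge C$ gives $T\ge2$ and $(T-1)r\ge cpN$. ∎

### A.5 Proof of Proposition 5

By scaling, assume $L=1$, so that $\Delta\le1$ and $\varepsilon\le1$. Let $D=X^\top X-I_p$, $\delta=\|D\|$ and $\Phi(X)=f(X)+8\delta$. Suppose that $\Phi(X)\le f(X_0)$, as is the case at $X_0$. Then $\delta\le\frac18$ and $\|\nabla f(X)\|^2\le2(f(X)-\inf f)\le2$.

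The next iterate is $X_+=X-Z$, where $Z=\eta\psi X+\frac12XD$ and $\psi=\psi(X)$. The two terms of $Z$ are orthogonal and $\|X\|_{\rm op}^2\le\frac98$. We find
$$\|Z\|^2\le\tfrac98\big(\eta^2\|\psi\|^2+\tfrac14\delta^2\big),\qquad\langle\nabla f(X),Z\rangle\ge\eta\|\psi\|^2-\delta,$$
$$X_+^\top X_+-I_p=Z^\top Z-D^2.$$
With $\eta=\frac1{20}$, smoothness gives
$$\Phi(X_+)-\Phi(X)\le-\eta\|\psi\|^2+\delta+\tfrac{17}2\|Z\|^2+8\delta^2-8\delta\le-\tfrac1{40}\|\psi\|^2-5\delta.$$
The assumption $\Phi\le f(X_0)$ therefore propagates. By summation, one of the first $\lceil160N\rceil$ iterates has $\frac1{40}\|\psi\|^2+5\delta\le\varepsilon^2/160$, a condition that the algorithm can test.

The projection $Y$ of this iterate on $\mathcal O_p$ satisfies $\|Y-X\|\le\delta$. Hence
$$f(Y)\le f(X)+\sqrt2\,\delta+\tfrac12\delta^2\le\Phi(X)\le f(X_0),$$
and $\|\psi(Y)\|\le\|\psi\|+(1+\sqrt2)\delta\le\varepsilon$. ∎

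### A.6 Proof of Proposition 6

We keep the function, the phases and the scaling of Appendix A.4, and treat every iterate as a query. Let $r=\lfloor c_4p^2/(k^2\log p)\rfloor$, and stop the method after fewer than $(T-1)(r+1)$ updates. The proof used (13) only to show that the phases are long and to obtain (15). We establish these two facts directly.

The iterate $Y$ that starts phase $j$ depends only on the seed and on $e_1,\dots,e_{j-1}$. After at most $r$ further updates, the iterate has the form $Q_r\cdots Q_1Y$. There are at most $p^{kr}$ choices of blocks. For each choice, this matrix is a polynomial of degree at most $r$ in $k^2r$ variables; if $r=0$, it is just $Y$. By Proposition 1, the possible vectors $\bar v/\|\bar v\|$ have a $\frac\theta2$-net of size at most
$$\exp(Ck^2r\log p)\le\exp(Cc_4p^2).$$
For small $c_4$, (S) shows that (14) has probability at most $\exp(-cp^2)$. Except with probability $\frac1{12}$, each completed phase therefore contains at least $r+1$ updates, and phase $T$ never starts.

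The iterates examined before phase $i$ depend only on the seed and on $e_1,\dots,e_{i-1}$, and there are at most $Tp^2$ of them. By (S) and a union bound, (15) fails with probability at most $CT^2p^2\exp(-cp^2/T)\le\frac1{12}$.

As before, with probability at least $\frac34$ the idealized run is the true run and none of its iterates is a solution. Since $(T-1)(r+1)>cNp^2/(k^2\log p)$, the result follows. ∎
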